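# A sharp threshold for the fundamental theorem of natural selection in interacting self-designing AIs

Claude

*Autonomous unpublished manuscript*

## Abstract

When artificial intelligence systems (AIs) design their own successors, selection alone does not make fitness increase. Harris showed that a weak safeguard restores the guarantee: if any fixed fraction $\eta>0$ of each AI's offspring are locked copies of their parent, bounded fitness converges to its best reachable value. That result assumes that AIs do not interact. Here we let them work in teams, communicate, and collude in designing their successors, with each AI reproducing in proportion to its team's score. The safeguard then has a sharp threshold $\eta_*=0.6590\ldots$, the solution of $\eta/(1-\eta)=e^{\eta}$. For $\eta\ge\eta_*$, a form of Fisher's fundamental theorem holds for every team size, every bounded score and every design strategy. For $\eta<\eta_*$, colluding designers can drive a perfect population to zero fitness, at a worst-case rate that we determine exactly. In finite populations, the same constant separates a linear from an exponential amount of redesign. If team performance has diminishing returns, however, every $\eta>0$ gives convergence to the best reachable mixture of designs.

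## 1 Introduction

If AIs design their successors and compete for computing resources, selection will shape their behavior, possibly against human interests (Hendrycks 2023). Harris (2026) modeled this process as evolution on an infinite tree of programs. His main theorem concerns *$\eta$-locking*, under which at least a fraction $\eta$ of each program's offspring are copies that are never redesigned. For bounded fitness and any $\eta>0$, the locked programs take over and fitness concentrates at its reachable supremum.

In that model, a program's fitness does not depend on the other programs. Harris identifies communication, coalitions and adaptive design as important omissions. They matter especially for locking, because an old program is a useful fallback only if newer programs cannot spoil its performance.

Subsequent work has approached these issues from other directions. Chassang (2026) studies the stability of alignment among interacting agents, with finitely many preference types and exogenous mutation. Cadotte (2026) shows that interaction can invalidate guarantees established for separate lineages. Lo and Zhao (2026) compare the speeds of Darwinian and agent-directed adaptation.

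The closest mathematical results come from population genetics. Fisher's (1930) theorem extends to pairs that share a payoff (Mulholland and Smith 1959; Scheuer and Mandel 1959; Kingman 1961), and to larger groups (Baum and Eagon 1967). Monotone quantities are also known for special mutation kernels (Hofbauer 1985; Mehta et al. 2015). These results do not cover designers that can invent a new type in every generation and choose it strategically.

We treat that case, for AIs that work in random teams and share their team's score. Let $\eta_*=0.6590\ldots$ solve $\log\frac{\eta}{1-\eta}=\eta$. We prove the following.

- If $\eta\ge\eta_*$, an explicit measure of performance never decreases. Mean fitness converges to a positive limit, fitness concentrates there, and locked programs take over (Theorem 4.2).
- If $\eta<\eta_*$, redesign can continue forever while mean fitness oscillates or tends to zero (Theorem 5.2). The fastest possible decline has an explicit rate (Corollary 5.3).
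- In a population of $N$ instances, with scores bounded away from zero, the expected number of redesigns is $O(N)$ if $\eta\ge\eta_*$. Otherwise it can be exponential in $N$ (Theorem 6.1).
- If the score has diminishing returns, every $\eta>0$ gives convergence to the global reachable optimum (Theorem 7.3). Harris's theorem is the case of teams of one.

Thus bounded, objective evaluation with occasional locking does not protect a population of interacting AIs. Locking two thirds of all offspring prevents collapse under every shared score.

## 2 Selection in teams in biological evolution

We first recall the classical theory without mutation. Fix a countable set of types, a team size $k\ge1$, and a symmetric **score** $K(n_1,\dots,n_k)\in[0,1]$. For a nonnegative summable vector $z$, put

$$
W(z):=\sum_{n_1,\dots,n_k}K(n_1,\dots,n_k)\,z_{n_1}\cdots z_{n_k},
\qquad
f_n(z):=\frac1k\frac{\partial W}{\partial z_n},
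\qquad
V(z):=\frac1k\log W(z).
$$

For a probability vector $x$, the **fitness** $f_n(x)$ is the expected score of type $n$ with $k-1$ random partners, and $W(x)=\sum_n x_nf_n(x)$ is the mean fitness. The case $k=1$ is constant fitness, and $k=2$ is selection at a diploid locus.

When $W(x)>0$, define

$$
r_n(x):=\frac{f_n(x)}{W(x)},\qquad
x^{\rm sel}_n:=x_nr_n(x),\qquad
D(x):=\sum_n x^{\rm sel}_n\log r_n(x).
$$

Here $x^{\rm sel}$ is the population after selection, and $D(x)\ge0$ is its relative entropy with respect to $x$. It is finite because $r_n(x)\le1/W(x)$. Terms of weight zero are omitted from all such sums.

The next lemma is standard. Its proof is the argument of Baum et al. (1970).

**Lemma 2.1 (Reweighting a population).** *If $x$ is a probability vector with $W(x)>0$, and $z$ is nonnegative and summable, then*

$$
V(z)\ge V(x)+\sum_n x^{\rm sel}_n\log\frac{z_n}{x_n}.
$$

*Proof.* Consider the probability distribution on teams

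$$
P_x(n_1,\dots,n_k):=K(n_1,\dots,n_k)\,x_{n_1}\cdots x_{n_k}/W(x).
$$

Each of its marginals is $x^{\rm sel}$, and $W(z)/W(x)\ge\mathbb E_{P_x}\prod_i(z_{n_i}/x_{n_i})$. Take logarithms and apply Jensen's inequality. ∎

Choosing $z=x^{\rm sel}$ gives the classical fundamental theorem:

$$
V(x^{\rm sel})\ge V(x)+D(x)\ge V(x). \tag{1}
$$

## 3 Modeling interacting AIs as teams on a tree

### 3.1 Formal model

As in Harris (2026), programs form a countable tree $\Omega$ with root $o$. Each program has a **design**, which determines how it behaves in a team. The score $K$ depends only on the members' designs, and $K(o,\dots,o)>0$. It is otherwise arbitrary, so team members may exchange messages, read each other's code, cooperate or sabotage.

Programs are **locked** or **unlocked**, and the root is unlocked. Every program has exactly one locked child, which shares its design. A locked program has no other children. The population starts at the root and evolves by

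$$
x(t+1)=Q(t)\,x^{\rm sel}(t),
$$

where the column-stochastic matrix $Q(t)$ moves mass from parents to children. Let $h_n(t)$ be the probability that $Q(t)$ assigns to the locked child of $n$.

**Definition 3.1 ($\eta$-locking).** For $0<\eta<1$, the process satisfies **$\eta$-locking** if $h_n(t)\ge\eta$ for all $n$ and $t$.

We assume $\eta$-locking throughout, and place no other restriction on $Q(t)$. Designers may coordinate, use the entire history, and merge or reuse earlier designs. A program is **reachable** if it has positive share at some time. For $k=1$ we recover Harris's model with bounded fitness.

Write $\langle f(t)\rangle:=W(x(t))$, and let $f_n(t)$, $r_n(t)$, $V_t$ and $D_t$ denote the quantities of Section 2 at $x(t)$. Both $f_n(t)$ and $r_n(t)$ are defined whether or not $n$ is present at time $t$. We also use:

- $\ell(t)$, the restriction of $x(t)$ to locked programs;
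- $m_t$ and $q_t$, the unlocked shares of $x(t)$ and $x^{\rm sel}(t)$;
- $g_t:=m_{t+1}/(1-\eta)$, which equals $q_t$ if every unlocked program locks exactly a fraction $\eta$.

Finally, put

$$
\beta:=\frac{\eta}{1-\eta},\qquad
\theta:=\log\frac1{1-\eta},\qquad
\mathrm{kl}(q\|m):=q\log\frac qm+(1-q)\log\frac{1-q}{1-m}.
$$

### 3.2 With interaction, locking need not prevent collapse

**Example 3.2 (Changing passwords).** Consider a spine of unlocked programs with designs $0,1,2,\dots$. Each sends a fraction $\eta$ of its offspring to its locked child and the rest along the spine. Take $k=2$ and $\gamma<1$. A pair scores $\gamma^s$ if both members have design $s$, and zero otherwise.

Let $\phi_s(t)$ be the fitness of design $s$, which is $\gamma^s$ times its share, and put $\kappa:=\gamma(1-\eta)$. For $s<t$,

$$
\phi_s(t+1)=\frac{\phi_s(t)^2}{\langle f(t)\rangle},\qquad
\phi_t(t+1)=\frac{\eta\,\phi_t(t)^2}{\langle f(t)\rangle},\qquad
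\phi_{t+1}(t+1)=\frac{\kappa\,\phi_t(t)^2}{\langle f(t)\rangle}.
$$

The ratio $\phi_s(t)/(\kappa\phi_t(t))$ therefore starts at $\eta/\kappa^2$ when $t=s+1$, and is squared in each later generation. If $\eta<(3-\sqrt5)/2\approx0.382$, we can choose $\gamma<1$ with $\eta<\kappa^2$. The newest design is then always the fittest, so $\langle f(t)\rangle\le\gamma^t\to0$.

This mechanism resembles the secret handshake of Robson (1990) and the changing tags of Jansen and van Baalen (2006). We now determine how much locking defeats all such strategies.

## 4 The fundamental theorem above the threshold

### 4.1 The balance over one generation

Unlocked programs lose at least a fraction $\eta$ of their offspring to locking. To keep their share, they must be favored by selection, and by (1) this raises mean fitness. They can lower mean fitness again by replacing their designs, but the locked copies limit the damage. The following lemma quantifies both effects.

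**Lemma 4.1 (Gain from selection and loss from redesign).** *For every $t$, mean fitness is positive, $g_t\le q_t$, and*

$$
\sum_n x^{\rm sel}_n(t)\log h_n(t)\ge-g_t\log(1/\eta), \tag{2}
$$

$$
V_{t+1}\ge V(\ell(t+1))\ge V_t+D_t-g_t\log(1/\eta), \tag{3}
$$

$$
D_t\ge\theta g_t-\log(1+\beta m_t). \tag{4}
$$

*Consequently,*

$$
V(\ell(t+1))-\beta m_{t+1}\ \ge\ V_t-\log(1+\beta m_t)+(\log\beta-\eta)\,g_t. \tag{5}
$$

*Proof.* Suppose $\langle f(t)\rangle>0$, as holds at $t=0$. Since $h_n=1$ for locked programs,

$$
m_{t+1}=\sum_n x^{\rm sel}_n(1-h_n)\le(1-\eta)q_t,
$$

so $g_t\le q_t$. By concavity, $\log h\ge\frac{1-h}{1-\eta}\log\eta$ for $h\in[\eta,1]$. Averaging gives (2).

The vector $\ell(t+1)$ gives each design the same mass as the vector $z_n=h_nx_n^{\rm sel}$. Lemma 2.1 and (2) give the second inequality in (3). The first holds because $K\ge0$. In particular, $\langle f(t+1)\rangle>0$.

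Let $\chi_n$ indicate that $n$ is unlocked. Since $e^\theta=1+\beta$, Jensen's inequality gives

$$
\theta q_t-D_t=\sum_n x_n^{\rm sel}\log\frac{e^{\theta\chi_n}x_n}{x_n^{\rm sel}}
\le\log\sum_n e^{\theta\chi_n}x_n=\log(1+\beta m_t).
$$

This implies (4). To obtain (5), combine (3) and (4), using $\theta+\log\eta=\log\beta$ and $\beta m_{t+1}=\eta g_t$. ∎

### 4.2 Convergence

The function $\log\beta-\eta$ is strictly increasing in $\eta$ and vanishes at $\eta_*$. Let $\eta_k$ be the point where it equals $-1/k$. Then $\eta_2=1/2$ and $\eta_k\uparrow\eta_*$.

**Theorem 4.2 (Fundamental theorem for interacting self-designing AIs).** *Suppose $\eta\ge\eta_k$, which holds for every $k$ if $\eta\ge\eta_*$. Then, for every score and every design strategy:*

1. *The quantity $W(\ell(t))\,e^{-k\beta m_t}$ is nondecreasing.*
2. *Locked programs take over: $m_t\to0$. If $\eta>\eta_k$, then $\sum_t m_t<\infty$.*
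3. *Mean fitness converges to a limit $f_\infty>0$, and $\sum_n x_n(t)\,|f_n(t)-f_\infty|\to0$.*
4. *No reachable design does better in the long run. If $x_n(s)>0$, then*
$$
\limsup_{T\to\infty}\Big(\prod_{t=s}^{T-1}f_n(t)\Big)^{1/(T-s)}\le f_\infty .
$$

*If $\eta\ge\eta_*$, then also*

$$
\langle f(t)\rangle\ge\frac{\langle f(s)\rangle}{(1+\beta m_s)^k}\qquad\text{for all }t>s. \tag{6}
$$

When no unlocked programs remain, (6) is the classical statement that mean fitness never decreases. In general, it bounds all future damage in terms of the present share of the designers.

*Proof.* The quantity in part 1 is zero at $t=0$. For $t\ge1$, put

$$
\Psi_t:=V(\ell(t))-\beta m_t,\qquad p_t:=1-\frac{W(\ell(t))}{W(x(t))}.
$$

By (3), $\Psi_t$ is finite. The number $p_t$ is the probability under $P_{x(t)}$ that some team member is unlocked, while $q_t$ is the probability that the first member is. Thus $p_t\ge q_t\ge g_t$, and

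$$
V_t-V(\ell(t))=-\frac1k\log(1-p_t)\ge\frac{g_t}k+\frac{p_t^2}{2k}.
$$

Substitute this into (5) and use $\log(1+\beta m_t)\le\beta m_t$:

$$
\Psi_{t+1}-\Psi_t\ge\Big(\log\beta-\eta+\frac1k\Big)g_t+\frac{p_t^2}{2k}\ge0 .
$$

This proves part 1.

Since $\Psi_t\le0$, it converges and its increments are summable. Hence $p_t\to0$, so $g_t\to0$ and $m_t\to0$. If $\eta>\eta_k$, then $\sum_t g_t<\infty$ as well. This proves part 2.

It follows that $V_t-\Psi_t\to0$, so $V_t$ has a finite limit. Then (3) gives $D_t\to0$. By Pinsker's inequality, $\sum_n x_n(t)|r_n(t)-1|\le\sqrt{2D_t}\to0$, which proves part 3.

For part 4, the share at time $T>s$ of the locked ray descending from $n$ is at most one. Therefore

$$
\eta\,x_n(s)\prod_{t=s}^{T-1}r_n(t)\le1. \tag{7}
$$

Take $(T-s)$-th roots and use part 3.

Finally, if $\eta\ge\eta_*$, then (5) gives $V_t\ge\Psi_t\ge\Psi_{s+1}\ge V_s-\log(1+\beta m_s)$. This is (6). ∎

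### 4.3 A bound on the rate of decline

Below the threshold, Lemma 4.1 still limits how quickly fitness can fall. Define

$$
\Lambda_q:=q\log\frac1\eta-\mathrm{kl}\big(q\,\|\,(1-\eta)q\big),\qquad
\Lambda(\eta):=\max_{0\le q\le1}\Lambda_q .
$$

For $q<1$, this can be written

$$
\Lambda_q=(1-q)\,y(q)-q\log\beta,\qquad y(q):=\log\Big(1+\frac{\eta q}{1-q}\Big). \tag{8}
$$

Thus $\Lambda_q\le q(\eta-\log\beta)$, and $\Lambda_q/q\to\eta-\log\beta$ as $q\to0$. So $\Lambda(\eta)>0$ exactly when $\eta<\eta_*$.

**Proposition 4.3 (Fitness declines at rate at most $k\Lambda(\eta)$).** *For every $\eta$, every score and every design strategy,*

$$
\liminf_{t\to\infty}\frac1{kt}\log\langle f(t)\rangle\ge-\Lambda(\eta).
$$

*Proof.* The log-sum inequality gives $D_t\ge\mathrm{kl}(q_t\|m_t)$. Let bars denote averages over $0\le t<T$. By (3) and joint convexity of $\mathrm{kl}$,

$$
(V_T-V_0)/T\ge\mathrm{kl}(\bar q\|\bar m)-\bar g\log(1/\eta).
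$$

Also $\bar q\ge\bar g$ and $|\bar m-(1-\eta)\bar g|\le1/T$. Every limit point $(q,m,g)$ of these averages therefore has $q\ge g\ge m=(1-\eta)g$, and so $\mathrm{kl}(q\|m)\ge\mathrm{kl}(g\|(1-\eta)g)$. The result follows from lower semicontinuity of $\mathrm{kl}$. ∎

## 5 Collapse below the threshold

We now show that neither $\eta_*$ nor $\Lambda(\eta)$ can be improved. The idea is to make the Jensen inequalities above nearly tight, by giving almost all successful teams the same number of unlocked members.

### 5.1 The quorum game

Fix $\eta<\eta_*$. Choose $q\in(0,1)$ and $\lambda$ with

$$
0\le\lambda<\min\{\Lambda_q,\ y(q)\}, \tag{9}
$$

and put $m:=(1-\eta)q$ and $\rho:=(1-q)/(1-m)=e^{-y(q)}$. Choose also a seed $m_1\in(0,1-\eta]$ and a number $\mu\ge0$ with

$$
e^{-\mu}(1-m_1)<e^{-\mathrm{kl}(q\|m_1)},\qquad e^{-\mu}(1-q)\le\eta^{q}. \tag{10}
$$

Every sufficiently large $\mu$ satisfies (10).

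We use the spine of Example 3.2, except that the root sends a fraction $m_1$ of its offspring along the spine and locks the rest. At time $t$, design $t$ is unlocked and all older designs are locked.

Let $k$ be large and $j:=\lfloor qk\rfloor$. Choose numbers $c_s\in(0,1]$ with

$$
c_0=e^{-k\mu},\qquad c_1=1,\qquad c_{s+1}\ge e^{-(k-2)\lambda}c_s\quad(s\ge1). \tag{11}
$$

A team consisting entirely of design $0$ scores $c_0$. A team whose newest design is $s\ge1$ scores $c_s$ if exactly $j$ members have that design, and zero otherwise. If $z_s$ is the share of design $s$ and $S_s:=\sum_{i<s}z_i$, then

$$
W(z)=c_0z_0^k+\binom kj\sum_{s\ge1}c_s\,z_s^{\,j}S_s^{\,k-j}.
$$

For $t\ge2$, call a distribution $z$ on $\{0,\dots,t\}$ **$(t,\delta)$-regular** if $|z_t-m|\le\delta$ and, for $1\le s<t$,

$$
z_s\le(\eta q+\delta)\,e^{-\lambda(t-1-s)},\qquad
S_s\le(1-q+\delta)\,e^{-\lambda(t-1-s)}.
$$

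**Lemma 5.1 (Regularity is inherited).** *There is a $\delta\in(0,m)$ such that the following holds for all large $k$ and all sequences satisfying (11). Generation $2$ is $(2,\delta/4)$-regular. If generation $t$ has any $(t,\delta)$-regular distribution $z$, then the next generation is $(t+1,\delta/4)$-regular, and*

$$
Ac_t\le W(z)\le2c_t,\qquad A:=\binom kj(m-\delta)^j(1-m-\delta)^{k-j}>0 .
$$

*Proof.* By (9), we can fix $\sigma$ with $\rho<\sigma<e^{-\lambda}$. Write $a:=\eta q+\delta$ and $b:=1-q+\delta$. Take $\delta<\min\{m,1-m\}$ small enough that

$$
\frac{1-q}{1-m-\delta}<\sigma,\qquad \sigma e^\lambda a\le\eta q,\qquad \sigma e^\lambda b\le1-q. \tag{12}
$$

*Teams without the newest design are negligible.* Let $z$ be $(t,\delta)$-regular. Split $W=G+R$, where $G:=\binom kjc_tz_t^jS_t^{k-j}$ and $R$ contains the terms with $s<t$. Then $Ac_t\le G\le c_t$.

Differentiating $R$, and using $S_s\le1$ and $\sum_sz_s=1$, gives for every $i$

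$$
\frac1k\frac{\partial R}{\partial z_i}\le c_0z_0^{k-2}+\binom kj\max_{1\le s<t}c_s\,z_s^{\,j-1}S_s^{\,k-j-1}.
$$

By (11), $c_s\le c_te^{(k-2)\lambda(t-s)}$ for $1\le s<t$. The monomials on the right have degree $k-2$, and $z_0=S_1$. Regularity therefore gives

$$
\frac1k\frac{\partial R}{\partial z_i}\le\omega_kG,\qquad
\omega_k:=\frac{e^{k\lambda}\binom kja^{j-1}b^{k-j-1}}{A}+\frac{e^{k(\lambda-\mu)}b^{k-2}}{A}.
$$

Take the $k$-th root of each term of $\omega_k$, let $k\to\infty$, and then let $\delta\to0$. By Stirling's formula, the two limits are

$$
e^{\lambda}\beta^q\rho^{1-q}=e^{\lambda-\Lambda_q}
\qquad\text{and}\qquad
e^{\lambda-\mu}(1-q)\,e^{\mathrm{kl}(q\|m)}=e^{\lambda-\Lambda_q}\,e^{-\mu}(1-q)\,\eta^{-q}.
$$

Both are below one, by (9) and (10). So we can fix $\delta$ small enough that $\omega_k\to0$. Euler's identity gives $R=\frac1k\sum_iz_i\,\partial R/\partial z_i\le\omega_kG$. The bounds on $W(z)$ follow for large $k$.

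*The next generation is regular.* For $i<t$ and large $k$, (12) gives

$$
r_i(z)\le\frac{1-j/k}{1-m-\delta}+\omega_k\le\sigma .
$$

Hence, for $1\le s<t$, both $z_s$ and $S_s$ are multiplied by at most $\sigma$. By (12), their new values are at most $\eta q\,e^{-\lambda(t-s)}$ and $(1-q)e^{-\lambda(t-s)}$, as required.

The selected share of design $t$ is

$$
\alpha=\frac jk\,\frac G{G+R}\in\Big[q-\frac1k-\omega_k,\ q\Big].
$$

The new values of $S_t$, $z_t$ and $z_{t+1}$ are $1-\alpha$, $\eta\alpha$ and $(1-\eta)\alpha$. These satisfy the remaining conditions once $1/k+\omega_k\le\delta/4$.

*The process starts correctly.* At time $1$,

$$
W=e^{-k\mu}(1-m_1)^k+\binom kjm_1^{\,j}(1-m_1)^{k-j}.
$$

The $k$-th root of the second term tends to $e^{-\mathrm{kl}(q\|m_1)}$, so by (10) the ratio of the first term to the second tends to zero. The selected share $\alpha$ of design $1$ is thus at most $q$ and tends to $q$. Generation $2$ is $(1-\alpha,\eta\alpha,(1-\eta)\alpha)$, which is $(2,\delta/4)$-regular for large $k$. ∎

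### 5.2 The threshold is sharp

**Theorem 5.2 (Below $\eta_*$, collusion can destroy a perfect population).** *Let $\eta<\eta_*$.*

1. *For every $\epsilon>0$ and all large $k$, there is an $\eta$-locking process with $\langle f(0)\rangle=1$ and*
$$
0<\inf_{t\ge1}m_t\le\sup_{t\ge1}m_t\le\epsilon,
$$
*in which $\langle f(t)\rangle\to0$ exponentially. There is another such process with $0=\liminf\langle f(t)\rangle<\limsup\langle f(t)\rangle$.*
2. *For every $0\le\lambda<\Lambda(\eta)$ and all large $k$, there is an $\eta$-locking process with $\langle f(t)\rangle\le2e^{-(k-2)\lambda(t-1)}$ for all $t\ge2$.*

*Proof.* In the quorum game, Lemma 5.1 and its proof give, by induction,

$$
m-\delta\le m_t\le m,\qquad Ac_t\le\langle f(t)\rangle\le2c_t\qquad(t\ge2).
$$

It remains to choose the parameters.

For part 1, increasing $\eta$ only strengthens the locking condition, so we may assume $1/2\le\eta<\eta_*$. Choose $q\le\min\{\epsilon,1-\eta\}$ with $\Lambda_q>0$, and $\lambda>0$ satisfying (9). Take $m_1=q$ and $\mu=0$. Condition (10) holds because $1-q\le e^{-q}\le\eta^q$. The sequence $c_s=e^{-(k-2)\lambda(s-1)}$ gives exponential decline. Resetting this sequence to $1$ after successively longer intervals gives the oscillation.

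For part 2, differentiate (8):

$$
\frac{d\Lambda_q}{dq}=\frac{\eta}{1-(1-\eta)q}-y(q)-\log\beta .
$$

This is positive at $q=0$ and tends to $-\infty$ as $q\to1$. So $\Lambda_q$ is maximized at an interior point $q$, where $y(q)+\log\beta>0$. At that point,

$$
\Lambda(\eta)=y(q)-q\big(y(q)+\log\beta\big)<y(q),
$$

so (9) holds. Take $m_1=1-\eta$, $\mu$ large, and $c_s=e^{-(k-2)\lambda(s-1)}$ for $s\ge1$. ∎

Theorem 4.2, Proposition 4.3 and Theorem 5.2 together give our main result.

**Corollary 5.3 (The locking threshold).** *Consider all team sizes, all scores and all $\eta$-locking design strategies. Each of the following statements holds if and only if $\eta\ge\eta_*$:*

- *mean fitness always converges;*
- *mean fitness is always bounded away from zero;*
- *locked programs always take over.*

*For every $\eta$, the infimum of $\liminf_t\frac1{kt}\log\langle f(t)\rangle$ over these processes is exactly $-\Lambda(\eta)$.*

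## 6 Finite populations

An infinite population retains lineages of arbitrarily small share, which a real computing budget cannot do. We next show that the threshold does not depend on this idealization.

Let $x(t)$ be the empirical distribution of $N$ running instances, initially all at the root. The next generation consists of $N$ independent draws from $Q(t)x^{\rm sel}(t)$. The matrix $Q(t)$ may depend on the random history. Let $M_t:=Nm_t$ be the number of unlocked instances, so that $\sum_{t\ge1}M_t$ counts all redesigns ever run.

**Theorem 6.1 (Linear versus exponential redesign).**

1. *If $\eta\ge\eta_*$ and all scores lie in $[\epsilon,1]$ with $\epsilon>0$, then $\mathbb E\sum_{t\ge1}M_t\le CN$, where $C$ depends only on $k$, $\epsilon$ and $\eta$.*
2. *If $\eta<\eta_*$, there are a score bounded away from zero, a design strategy and a constant $c>0$, all independent of $N$, such that*
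$$
\mathbb P\big(M_t\ge cN\text{ for all }t\le e^{cN}\big)\to1\qquad\text{as }N\to\infty .
$$

*Proof.* For part 1, put $\Phi_t:=\log W(x(t))-k\beta m_t$. This lies in $[-H,0]$, where $H:=\log(1/\epsilon)+k\beta$.

Condition on the history $\mathcal F_t$, including $Q(t)$. Let $\tilde x:=Q(t)x^{\rm sel}(t)$ have locked part $\tilde\ell$ and unlocked share $\tilde m$. Inequality (5) applies to the step from $x(t)$ to $\tilde x$, and gives $\log W(\tilde\ell)-k\beta\tilde m\ge\Phi_t$. Since $W(\tilde x)-W(\tilde\ell)\ge\epsilon\tilde m$ and $W(\tilde x)\le1$,

$$
\log W(\tilde x)-k\beta\tilde m\ge\Phi_t+\epsilon\tilde m .
$$

Now $W(x(t+1))$ is the average of $K$ over all $N^k$ tuples of sampled instances. Let $\xi:=W(x(t+1))-W(\tilde x)$. Only tuples with a repeated index contribute to the conditional mean of $\xi$. Likewise, only $2k$-tuples with a repeated index contribute to its second moment. Hence

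$$
|\mathbb E[\xi\mid\mathcal F_t]|\le k^2/N,\qquad \mathbb E[\xi^2\mid\mathcal F_t]\le2k^2/N.
$$

By Taylor's theorem on $[\epsilon,1]$, sampling lowers the expectation of $\log W$ by at most $B/N$, where $B:=2k^2/\epsilon^2$. With $\nu_t:=N\tilde m=\mathbb E[M_{t+1}\mid\mathcal F_t]$, we obtain

$$
N\,\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\ge\epsilon\nu_t-B. \tag{13}
$$

Let $\tau$ be the first time at which $M_t=0$. No unlocked instance appears afterwards. Call a time $t<\tau$ *quiet* if $\nu_t<2B/\epsilon$. Since $\tilde m\le1-\eta$, at a quiet time

$$
\mathbb P(\tau=t+1\mid\mathcal F_t)=(1-\tilde m)^N\ge e^{-\nu_t/\eta}\ge p:=e^{-2B/(\epsilon\eta)} .
$$

The expected number of quiet times is therefore at most $1/p$. The right side of (13) is at least $\epsilon\nu_t/2-B$ at quiet times, and at least $\epsilon\nu_t/2$ at the other times before $\tau$. Sum (13) over $t<\min\{\tau,T\}$ and let $T\to\infty$:

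$$
\mathbb E\sum_{t\ge1}M_t=\mathbb E\sum_{t<\tau}\nu_t\le\frac2\epsilon\Big(NH+\frac Bp\Big).
$$

For part 2, take a quorum game with $\lambda=0$ and $c_s=1$ for $s\ge1$. Fix $\delta$ and $k$ as in Lemma 5.1, and replace $K$ by $(K+\epsilon)/(1+\epsilon)$. In terms of the original game, selection now sends $z$ to

$$
\frac{W(z)\,z^{\rm sel}+\epsilon z}{W(z)+\epsilon}.
$$

For a $(t,\delta)$-regular $z$, this is within $\epsilon/A$ of $z^{\rm sel}$ in total variation. If $\epsilon\le A\delta/4$, the next generation is therefore sampled from a $(t+1,\delta/2)$-regular distribution. For small $\epsilon$, the same holds at $t=1$ with probability tending to one, by continuity and the law of large numbers.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that the empirical distribution function of $N$ independent draws has uniform error greater than $u$ with probability at most $2e^{-2Nu^2}$. So, except with probability $2e^{-N\delta^2/8}$, sampling changes every $S_s$ by at most $\delta/4$ and every $z_s$ by at most $\delta/2$. The sampled generation is then $(t+1,\delta)$-regular.

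By a union bound, with probability tending to one, $M_t\ge(m-\delta)N$ for all $2\le t\le e^{N\delta^2/16}$. Also $M_0=N$, and $M_1/N$ tends in probability to the positive seed. ∎

## 7 Diminishing returns

Theorem 4.2 does not say that $f_\infty$ is the best achievable score. Even without redesign, selection among teams can stop at a local optimum. We now give a condition that removes both this obstacle and the threshold.

**Definition 7.1 (Diminishing returns).** A score has **diminishing returns** if $W^{1/k}$ is concave on probability vectors.

This holds whenever $W$ itself is concave there, and in particular when $k=1$. We begin with an inequality of the kind used by Csiszár and Tusnády (1984) for alternating minimization.

**Lemma 7.2 (Better mixtures are favored).** *Assume diminishing returns. For probability vectors $x$ and $z$ with $W(x),W(z)>0$,*

$$
\sum_nz^{\rm sel}_n\log r_n(x)\ge V(z)+D(z)-V(x).
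$$

*Proof.* The tangent inequality for $W^{1/k}$ at $x$ reads $W(v)^{1/k}\le W(x)^{1/k}\sum_nv_nr_n(x)$. By homogeneity, it holds for all nonnegative summable $v$. Take $v_n:=z_n^{\rm sel}/(r_n(x)+\epsilon)$, so that $V(v)\le V(x)$. Lemma 2.1, based at $z$, gives

$$
V(v)\ge V(z)+D(z)-\sum_nz_n^{\rm sel}\log\big(r_n(x)+\epsilon\big).
$$

Let $\epsilon\downarrow0$ and use monotone convergence. ∎

Let $f^*$ be the supremum of $W(z)$ over probability vectors on reachable programs. By truncation, finitely supported vectors give the same supremum.

**Theorem 7.3 (With diminishing returns, any locking gives the global optimum).** *Assume diminishing returns and $\eta$-locking for some $\eta>0$. In the infinite population, for every design strategy,*

$$
\langle f(t)\rangle\to f^*,\qquad \sum_nx_n(t)\,|f_n(t)-f^*|\to0,\qquad m_t\to0 .
$$

*Proof.* Put $\Delta_t:=\frac1k\log f^*-V_t$ and $u_t:=\Delta_t-D_t$. By (1), $0\le u_t\le\Delta_t$.

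*Convergence on average.* Let $z$ be a finitely supported probability vector on reachable programs, with $W(z)>0$. For each $n$ with $z_n^{\rm sel}>0$, (7) bounds $\sum_{t=1}^T\log r_n(t)$ above, uniformly in $T$. By Lemma 7.2, $\sum_{t=1}^T(V(z)-V_t)$ is also bounded above. Letting $W(z)$ approach $f^*$ gives

$$
\frac1T\sum_{t=1}^T\Delta_t\to0. \tag{14}
$$

*Comparison with an earlier generation.* Fix $s<T$. The locked rays continuing from generation $s$ have total share at most one at time $T+1$:

$$
\sum_nx_n^{\rm sel}(s)\,h_n(s)\prod_{t=s+1}^Tr_n(t)\le1 .
$$

By Jensen's inequality and (2),

$$
\sum_{t=s+1}^T\sum_nx_n^{\rm sel}(s)\log r_n(t)\le g_s\log(1/\eta).
$$

Lemma 7.2 with $z=x(s)$ bounds the inner sum below by $\Delta_t-u_s$. Hence

$$
\sum_{t=s+1}^T\Delta_t\le(T-s)\,u_s+g_s\log(1/\eta). \tag{15}
$$

Since $\theta>\eta$, the quantity $e_t:=u_t+(\theta-\eta)g_t$ is a sum of two nonnegative terms. By (4), $D_t\ge\theta g_t-\eta g_{t-1}$ for $t\ge1$. Summing gives

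$$
\sum_{t=s+1}^Te_t\le\sum_{t=s+1}^T\Delta_t+\eta g_s. \tag{16}
$$

Fix an integer $L\ge(\eta+\log(1/\eta))/(\theta-\eta)$. Then (15) and (16) imply

$$
E_s:=\frac1{T-s}\sum_{t=s+1}^Te_t\le e_s\qquad\text{whenever }T-s\ge L .
$$

*Convergence at all times.* We use the suffix-averaging device of Shamir and Zhang (2013). The number $E_{s-1}$ is a weighted average of $e_s$ and $E_s$, so $E_{s-1}\ge E_s$ for $1\le s\le T-L$. By (16) and (14),

$$
e_T\le LE_{T-L}\le LE_0\le\frac LT\Big(\sum_{t=1}^T\Delta_t+\eta\Big)\to0 .
$$

Thus $u_T\to0$ and $g_T\to0$, and so $m_T\to0$. Taking $s=T-1$ in (15) gives $\Delta_T\to0$. Since $D_T\le\Delta_T$, concentration follows from Pinsker's inequality as before. ∎

## 8 Applications to AI alignment

### 8.1 An objective score can select for sabotage

Harris (2026) tentatively recommends bounded fitness based on objective criteria. The quorum game meets both requirements. Imagine an automatically graded task that every design can solve perfectly, but where any team member can spoil the submission. The newest members spoil it unless exactly $j$ of them are present. When they do cooperate, they deliver only quality $c_s$.

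No evaluator is deceived, and locked copies of the perfect original remain present. Nevertheless, selection favors the newest design in every generation, and by Theorem 5.2 performance can fall to zero.

### 8.2 The choice of scoring rule

**Example 8.1 (Crediting the best attempt).** Suppose members attempt each task in isolation, and the team is credited with the best attempt. Let $v_{na}\in[0,1]$ be the result of program $n$ on task $a$, and let the task weights $w_a$ sum to one. On probability vectors,

$$
W(x)=\sum_aw_a\int_0^1\Big[1-\Big(\sum_{n:\,v_{na}\le u}x_n\Big)^k\Big]\,du ,
$$

which is concave. By Theorem 7.3, any positive amount of locking drives performance to that of the best reachable mixture of specialists.

**Example 8.2 (Without a shared score, no amount of locking suffices).** Use the spine of Example 3.2, but score the members of a pair separately. Design $s$ receives $c_s\in(0,1]$ if its partner has an older design, and zero otherwise. Start at time $1$ with share $\eta$ of locked design $0$ and share $1-\eta$ of unlocked design $1$.

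Only the newest design reproduces. Generation $t$ therefore consists of designs $t-1$ and $t$, with shares $\eta$ and $1-\eta$. Mean fitness is $\eta(1-\eta)c_t$, which can tend to zero for every $\eta<1$.

The amount of locking needed to guarantee convergence thus depends on the scoring rule:

| Scoring rule | Locking required |
|---|---|
| Shared score with diminishing returns | any $\eta>0$ |
| Arbitrary shared score | $\eta\ge0.6590\ldots$ |
| Arbitrary individual scores | no $\eta<1$ suffices |

## 9 Discussion

Fisher's theorem survives communication, collusion and adaptive design in teams with a shared score exactly when $\eta\ge\eta_*$. The constant comes from a simple balance. For a small group of designers to persist at selected share $g$, selection must raise $V$ by at least about $(\theta-\eta)g$ per generation. Redesign can lower it by at most $g\log(1/\eta)$. The two amounts agree at $\eta_*$, and the quorum game approaches both bounds at once.

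The model has several limitations. Teams are formed at random, and a locked design behaves in the same way whenever it meets the same partners. This excludes programs that change their behavior on a chosen date. The bound (6) prevents indefinite decline, but allows a substantial one-time loss in large teams. Our counterexamples near $\eta_*$ use large teams and a wide range of scores. Some range is necessary, since $m_{t+1}\le(1-\eta)(\sup K/\inf K)\,m_t$.

We have not determined the threshold for any fixed team size $k\ge2$. It is at most $\eta_k$ and tends to $\eta_*$ as $k\to\infty$. For pairs, it lies between $(3-\sqrt5)/2$ and $1/2$. It also remains open how the threshold depends on the range of scores, and what happens when AIs choose their own partners.

## References

Baum, L. E., and J. A. Eagon. 1967. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. Amer. Math. Soc.* 73: 360–363.

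Baum, L. E., T. Petrie, G. Soules, and N. Weiss. 1970. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* 41: 164–171.

Cadotte, A. T. 2026. Evolutionary AI control: population-level safety under reproduction, heredity, and selection. arXiv:2611.31312.

Chassang, S. 2026. Interactive alignment. arXiv:2607.25019.

Csiszár, I., and G. Tusnády. 1984. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1: 205–237.

Fisher, R. A. 1930. *The Genetical Theory of Natural Selection*. Clarendon Press.

Harris, K. D. 2026. A mathematical theory of evolution for self-designing AIs. arXiv:2604.05142.

Hendrycks, D. 2023. Natural selection favors AIs over humans. arXiv:2303.16200.

Hofbauer, J. 1985. The selection mutation equation. *J. Math. Biol.* 23: 41–53.

Jansen, V. A. A., and M. van Baalen. 2006. Altruism through beard chromodynamics. *Nature* 440: 663–666.

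Kingman, J. F. C. 1961. On an inequality in partial averages. *Quart. J. Math.* 12: 78–80.

Lo, A. W., and C. Zhao. 2026. Adapting the process of adaptation: Darwinian, Lamarckian, and agent-directed evolution in AI. arXiv:2611.07048.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18: 1269–1283.

Mehta, R., I. Panageas, G. Piliouras, P. Tetali, and V. V. Vazirani. 2015. Mutation, sexual reproduction and survival in dynamic environments. arXiv:1511.01409.

Mulholland, H. P., and C. A. B. Smith. 1959. An inequality arising in genetical theory. *Amer. Math. Monthly* 66: 673–683.

Robson, A. J. 1990. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *J. Theor. Biol.* 144: 379–396.

Scheuer, P. A. G., and S. P. H. Mandel. 1959. An inequality in population genetics. *Heredity* 13: 519–524.

Shamir, O., and T. Zhang. 2013. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. 30th International Conference on Machine Learning*: 71–79.
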